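# THE SMALLEST SEMIDEFINITE FORMULATIONS OF QUADRATIC MATRIX PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dual of a quadratic matrix programming (QMP) problem is posed over the cone of nonnegative functions $f(X)=\mathrm{Tr}(X^TAX)+2\mathrm{Tr}(B^TX)+c$, $X\in\mathbb R^{n\times r}$. Beck described this cone by a linear matrix inequality (LMI) of size $nr+1$, and by another of size $n+r$ that uses auxiliary variables. We determine all lists of LMI sizes and all numbers of auxiliary variables with which the cone can be described exactly by real symmetric LMIs. We do the same for the set underlying the semidefinite relaxation. The size $nr+1$ is always minimal in the absence of auxiliary variables. When such variables are allowed, the minimal size is $\min_{k\ge1}(nk+\lceil r/k\rceil)$, which equals $n+r$ if and only if $r\le 2n+1$. As an application, the minimal size for the Euclidean ball in $\mathbb R^d$, $d\ge2$, is shown to be $\lceil2\sqrt{d-1}\,\rceil$, and no compact convex body in $\mathbb R^d$ with $C^2$ boundary has a cheaper description.

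**Key words.** quadratic matrix programming, semidefinite representation, extension complexity, auxiliary variables

**AMS subject classifications.** 90C20, 90C22, 14P10

## 1. Introduction

We study the cost of expressing by LMIs the condition

$$
\mathrm{Tr}(X^TAX)+2\mathrm{Tr}(B^TX)+c\ge0\quad\text{for all }X\in\mathbb R^{n\times r},\tag{1}
$$

where the symmetric matrix $A$, the matrix $B$, and the scalar $c$ are the variables. The left-hand side is a *quadratic matrix (QM) function* of order $r$. Beck [2] introduced optimization problems built from such functions and proved, under mild assumptions, that strong duality holds when there are at most $r$ constraints. The Lagrangian dual of any such problem is a linear problem subject to (1).

Lemma 4.2 of [2] gives two very different expressions for (1). One is an LMI of size $nr+1$ in $(A,B,c)$ alone. The other has size $n+r$ and needs $\binom{r+1}2-1$ auxiliary variables. Later work established further equivalences between relaxations [5], exploited special linear terms [3], and extended the exactness results [16]. Our question is whether the two LMIs are the best possible, and what can be achieved between them.

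We answer it for exact descriptions by real symmetric LMIs. *Condition (1) can be expressed by LMIs of sizes $N_1,\dots,N_t$ with $\ell$ auxiliary variables if and only if there are nonnegative integers $k_j,q_j$ such that*

$$
nk_j+q_j\le N_j\ \ (1\le j\le t),\qquad\sum_jk_jq_j\ge r,\qquad\sum_j\binom{q_j+1}2\le\ell+1 .\tag{2}
$$

Beck's LMIs correspond to $t=1$ with $(k,q)=(r,1)$ and $(1,r)$. Sufficiency follows by regrouping the columns of $B$, an elementary device that is familiar for the Frobenius norm ball. The main result is necessity: no construction improves on regrouping.

Earlier lower bounds treat one parameter at a time. Fawzi [7] showed that $3\times3$ positive semidefinite matrices have no second-order cone description. Averkov [1] proved that the positive semidefinite cone of order $n+1$ cannot be described by LMIs of size at most $n$; see also Saunderson [13]. Averkov's statement is recovered from (2) with $r=1$. For the total size, general bounds come from dimension, chains of faces, and algebraic degree [8, 9, 10]. For the ball in $\mathbb R^d$, dimension gives about $\sqrt{2d}$. Kummer [11] proved that an LMI for the ball *without* auxiliary variables has size at least $d/2$, and at least $d$ unless $d-1$ is a power of two. Our results remove this exception and give the exact minimum for every number of auxiliary variables. We know of no earlier exact determination of this tradeoff.

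The proof starts from the factorization method of Gouveia, Parrilo, and Thomas [10] and differentiates the factors at a generic point. The second derivative that appears is the curvature term of semidefinite programming [15]. Differential arguments have been used for lower bounds by Mignon and Ressayre [12] for determinantal representations, and by Scheiderer [14] for semidefinite ones. We add two counting arguments: one produces the multiple $nk_j$ in (2), and the other, based on graph coloring, bounds the number of auxiliary variables.

In section 2 we define the two convex sets associated with QMP. Section 3 constructs a family of formulations, and section 4 proves that this family is optimal. Section 5 applies the method to the ball and other curved sets.

**Notation.** Throughout, $n,r\ge1$. The symmetric and the positive semidefinite real $n\times n$ matrices are denoted by $\mathcal S^n$ and $\mathcal S^n_+$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $A^+$ for the pseudoinverse, $\otimes$ for the Kronecker product, and $(B_1;\dots;B_k)$ for a vertical stack of matrices.

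## 2. Semidefinite representations in quadratic matrix programming

### 2.1. Two convex sets

Identify a QM function $f$ with its coefficients $(A,B,c)\in\mathcal S^n\times\mathbb R^{n\times r}\times\mathbb R$, and define

$$
\mathcal P_{n,r}=\{(A,B,c):\text{(1) holds}\},\qquad\mathcal M_{n,r}=\{(Y,X)\in\mathcal S^n\times\mathbb R^{n\times r}:Y\succeq XX^T\}.
$$

Both sets are closed and convex and have nonempty interior. Minimizing $f$ column by column shows that

$$
f\in\mathcal P_{n,r}\iff A\succeq0,\quad\mathrm{range}(B)\subseteq\mathrm{range}(A),\quad\mathrm{Tr}(B^TA^+B)\le c.\tag{3}
$$

A QMP problem minimizes a QM function $f_0$ subject to QM constraints $f_i(X)\le\alpha_i$, $i\in\mathcal I$, and $f_i(X)=\alpha_i$, $i\in\mathcal E$. Put $\hat f(Y,X)=\mathrm{Tr}(AY)+2\mathrm{Tr}(B^TX)+c$. The relaxation and the dual studied in [2] are

$$
\begin{aligned}
\text{(SDR)}\quad&\min\{\hat f_0(Y,X):\hat f_i(Y,X)\le\alpha_i\ (i\in\mathcal I),\ \hat f_i(Y,X)=\alpha_i\ (i\in\mathcal E),\ (Y,X)\in\mathcal M_{n,r}\},\\
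\text{(D)}\quad&\max\Big\{-\sum_i\lambda_i\alpha_i-\beta:\ f_0+\sum_i\lambda_if_i+\beta\in\mathcal P_{n,r},\ \lambda_i\ge0\ (i\in\mathcal I)\Big\}.
\end{aligned}
$$

An LMI description of either set turns the corresponding problem into a semidefinite program, for all data at once.

### 2.2. Representations and their formats

A *representation of format* $(N_1,\dots,N_t;\ell)$ of a set $S\subseteq\mathbb R^d$ is an identity

$$
S=\{x:\ \text{there is }u\in\mathbb R^\ell\text{ with }L_j(x,u)\succeq0,\ 1\le j\le t\},
$$

where each $L_j$ is an affine map into $\mathcal S^{N_j}$. Its *size* is $\sum_jN_j$. We write $L=(L_1,\dots,L_t)$.

Linear inequalities are LMIs of size one. When $S$ has nonempty interior, linear equations can be solved for some of the auxiliary variables, so they need no separate treatment. Any entry of a format can be increased by padding. Several LMIs can also be merged into a single block diagonal LMI of the same total size.

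*Example 1.* By [2, Lemma 4.2], each of the conditions

$$
\begin{pmatrix}I_r\otimes A&\mathrm{vec}(B)\\ \mathrm{vec}(B)^T&c\end{pmatrix}\succeq0,\qquad\qquad\exists\,\Phi\in\mathcal S^r:\ \begin{pmatrix}A&B\\B^T&\Phi\end{pmatrix}\succeq0,\ \ \mathrm{Tr}(\Phi)=c
$$

describes $\mathcal P_{n,r}$. Their formats are $(nr+1;0)$ and $(n+r;\binom{r+1}2-1)$. They give the dual problems (DV) and (DM) of [2].

*Example 2.* The relaxations (SDRM) and (SDRV) of [2] use representations of $\mathcal M_{n,r}$ of formats $(n+r;0)$ and $(nr+1;\binom{nr+1}2-\binom{n+1}2)$.

The following normalization is standard; compare [10].

**LEMMA 2.1.** *Suppose that $S$ has nonempty interior and a representation of a given format. Then $S$ has a representation, with no entry of the format increased, that has the following property. For every affine function $g$ with $\min_Sg=0$, there are matrices $Z_j\succeq0$ such that*

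$$
g(x)=\sum_j\mathrm{Tr}\big(Z_jL_j(x,u)\big)\quad\text{for all }(x,u).\tag{4}
$$

*Proof.* Let $\Omega$ be the set of feasible pairs $(x,u)$. Its affine hull projects onto $\mathbb R^d$, so it can be parametrized affinely by $x$ and at most $\ell$ further variables. Restrict $L$ to this hull.

The kernel of $L_j$ at a relative interior point of $\Omega$ is annihilated by $L_j$ on all of $\Omega$, and hence on the hull. Compress $L_j$ to the orthogonal complement of that kernel. The resulting representation is strictly feasible. By the conic duality theorem [4], the dual of $\min\{g(x):L_j(x,u)\succeq0,\ 1\le j\le t\}$ attains the value zero. This is (4). □

We call $(Z_j)$ a *certificate* for $g$. The necessary conditions proved below remain true when a format is enlarged, so in proving them we may assume that certificates exist.

## 3. A family of formulations

Let $k_j,q_j$ be positive integers with $\sum_jk_jq_j\ge r$. Given $B\in\mathbb R^{n\times r}$, append zero columns until there are $\sum_jk_jq_j$ columns. Cut the result into consecutive matrices $B_{j1},\dots,B_{jk_j}\in\mathbb R^{n\times q_j}$, $1\le j\le t$, and set

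$$
B^{(j)}=(B_{j1};\dots;B_{jk_j})\in\mathbb R^{nk_j\times q_j}.
$$

Define $X^{(j)}$ from $X$ in the same way. For $W\in\mathcal S^{nk}$, let $\sigma(W)\in\mathcal S^n$ be the sum of its $k$ diagonal $n\times n$ blocks.

**LEMMA 3.1.**

1. *$(A,B,c)\in\mathcal P_{n,r}$ if and only if there are $\Phi_j\in\mathcal S^{q_j}$ with*
$$
\begin{pmatrix}I_{k_j}\otimes A&B^{(j)}\\ (B^{(j)})^T&\Phi_j\end{pmatrix}\succeq0\quad(1\le j\le t),\qquad\sum_j\mathrm{Tr}(\Phi_j)=c.\tag{5}
$$
2. *$(Y,X)\in\mathcal M_{n,r}$ if and only if there are $W_j\in\mathcal S^{nk_j}$ with*
$$
\begin{pmatrix}W_j&X^{(j)}\\ (X^{(j)})^T&I_{q_j}\end{pmatrix}\succeq0\quad(1\le j\le t),\qquad\sum_j\sigma(W_j)=Y.\tag{6}
$$

*Proof.* 1. By the Schur complement, the LMIs in (5) say that $A\succeq0$, that $\mathrm{range}(B)\subseteq\mathrm{range}(A)$, and that
$$\Phi_j\succeq(B^{(j)})^T(I_{k_j}\otimes A^+)B^{(j)}\quad\text{for every }j.$$
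The traces of the right-hand sides add up to $\mathrm{Tr}(B^TA^+B)$. Now use (3).

2. The LMIs in (6) say that $W_j\succeq X^{(j)}(X^{(j)})^T$. Applying $\sigma$ and summing gives $Y\succeq XX^T$. Conversely, take $W_j=X^{(j)}(X^{(j)})^T$ and add $Y-XX^T$ to one diagonal block of $W_1$. □

After the equations are eliminated, (5) has $\sum_j\binom{q_j+1}2-1$ auxiliary variables, and (6) has $\sum_j\binom{nk_j+1}2-\binom{n+1}2$.

*Remark 3.1.* Substituting (5) and (6) into (D) and (SDR) does not change these problems. The strong duality theorem and the solution extraction algorithm of [2] therefore apply, under their original hypotheses, to every member of the family. The savings can be large. For $n=10$, $r=1000$, and $t=1$, the dual formulations include the following.

| $(k,q)$ | Size | Auxiliary variables |
|---|---|---|
| $(1000,1)$, problem (DV) | 10,001 | 0 |
| $(100,10)$ | 1,010 | 54 |
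| $(10,100)$ | 200 | 5,049 |
| $(1,1000)$, problem (DM) | 1,010 | 500,499 |

## 4. Optimality of the family

### 4.1. A lemma on matrix products

Auxiliary variables will be counted by exhibiting linearly independent quadratic forms. The next lemma supplies them.

**LEMMA 4.1.** *Let $\mathcal J_1,\dots,\mathcal J_t$ be disjoint finite sets, with their union totally ordered, and let $C_a\in\mathbb R^{r\times w_j}$ for $a\in\mathcal J_j$. Suppose that only $h=0$ satisfies $C_a^Th=0$ for all $a$. Then there are integers $\chi_j$ and a set $\Lambda\subseteq\bigcup_j(\mathcal J_j\times\mathcal J_j)$, invariant under $(a,b)\mapsto(b,a)$, such that:*

1. *$0\le\chi_j\le\dim\mathrm{span}\{C_a:a\in\mathcal J_j\}$ and $\sum_j\chi_jw_j\ge r$.*
2. *$\Lambda$ has at least $\sum_j\chi_j^2$ elements, and at least $\sum_j\binom{\chi_j+1}2$ of them satisfy $a\le b$.*
3. *The matrices $C_aC_b^T$, $(a,b)\in\Lambda$, are linearly independent. Consequently, so are the quadratic forms $h^TC_aC_b^Th$ with $(a,b)\in\Lambda$ and $a\le b$.*

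*Proof.* Define

$$
F_a=\{h\in\mathbb R^r:C_b^Th=0\text{ for all }b<a\},\qquad E_a=C_a^TF_a.
$$

The subspaces $F_a$ decrease from $\mathbb R^r$, and imposing $C_a^Th=0$ on $F_a$ lowers the dimension by $\dim E_a$. By hypothesis the process ends at $\{0\}$, so $\sum_a\dim E_a=r$.

Let $\Lambda$ consist of the pairs $(a,b)$ in a common $\mathcal J_j$ for which $E_a$ and $E_b$ are not orthogonal in $\mathbb R^{w_j}$. Let $G_j$ be the graph with vertex set $\{a\in\mathcal J_j:E_a\ne\{0\}\}$ whose edges are the pairs of distinct vertices in $\Lambda$. Let $\chi_j$ be its chromatic number, which is zero if there are no vertices.

1. The subspaces $E_a$ in one color class are mutually orthogonal, so their dimensions add up to at most $w_j$. Hence $r\le\sum_j\chi_jw_j$. If $C_a$ is a linear combination of earlier matrices indexed by $\mathcal J_j$, then $E_a=\{0\}$. The vertices of $G_j$ therefore index linearly independent matrices, which gives the upper bound on $\chi_j$.

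2. In an optimal coloring every two color classes are joined by an edge. Thus $G_j$ has at least $\chi_j$ vertices and at least $\binom{\chi_j}2$ edges. Each vertex contributes one pair to $\Lambda$, and each edge contributes two.

3. Suppose that $\sum_{(a,b)\in\Lambda}\gamma_{ab}C_aC_b^T=0$, and let $(a,b)$ be the lexicographically largest pair with $\gamma_{ab}\ne0$. Choose $h\in F_a$ and $h'\in F_b$ with $h^TC_aC_b^Th'\ne0$. Every other pair $(a',b')$ in the relation has $a'<a$ or $b'<b$, so $h^TC_{a'}C_{b'}^Th'=0$. This is a contradiction. The assertion on quadratic forms follows by symmetrizing, since $\Lambda$ is symmetric. □

### 4.2. The local structure of a factorization

We use two facts about semialgebraic sets [6, Chapters 6 and 7]:

- A semialgebraic family of nonempty sets has a semialgebraic selection.
- A semialgebraic function on an open set is $C^2$ on a dense open subset.

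Below, dots denote derivatives at $\tau=0$ along the line $X=X_0+\tau H$. First derivatives are thus linear in $H$.

**LEMMA 4.2.** *Let $P_j(v,X)$ and $Q_j(X)$ be semialgebraic functions of $v\in\mathbb R^n$ and $X\in\mathbb R^{n\times r}$, with values in $\mathcal S_+^{N_j}$, such that*

$$
\sum_j\mathrm{Tr}\big(P_j(v,X)Q_j(X')\big)=\|(X'-X)^Tv\|^2\quad\text{for all }v,X,X'.\tag{7}
$$

*Then there are $v_0\ne0$ and $X_0$ with the following properties.*

1. *Near $(v_0,X_0)$ all the functions are $C^2$, and $Q_j=V_jV_j^T$, where $V_j(X)\in\mathbb R^{N_j\times s_j}$ is $C^2$ and has rank $s_j$. Moreover, $P_j(v,X)V_j(X)=0$.*
2. *For $v$ near $v_0$, the $a$th row of $P_j(v,X_0)^{1/2}\dot V_j$ equals $v^THC_{ja}(v)$. Here $C_{ja}(v)\in\mathbb R^{r\times s_j}$ is continuous in $v$, and*
$$
\sum_{j,a}\|C_{ja}(v)^Th\|^2=\|h\|^2\quad\text{for all }h\in\mathbb R^r.\tag{8}
$$
3. *The numbers $\kappa_j=\dim\mathrm{span}\{C_{ja}(v_0):1\le a\le N_j\}$ satisfy $n\kappa_j+s_j\le N_j$.*

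*Proof.* 1. Take a nonempty open set on which $v\ne0$ and all the functions are $C^2$. Choose $(v_0,X_0)$ in it to maximize $\sum_j\mathrm{rank}\,Q_j(X)$. By lower semicontinuity, each rank is then constant near $X_0$; call it $s_j$. If $J$ indexes a nonsingular $s_j\times s_j$ principal submatrix of $Q_j(X_0)$, we may take $V_j=(Q_j)_{:,J}\,((Q_j)_{J,J})^{-1/2}$. Setting $X'=X$ in (7) gives $P_jV_j=0$.

2. Set $X=X_0$ and $X'=X_0+\tau H$ in (7), divide by $\tau^2$, and let $\tau\to0$. This yields

$$
\sum_j\|P_j(v,X_0)^{1/2}\dot V_j\|^2=\|H^Tv\|^2.
$$

Each row of each matrix on the left is linear in $H$ and vanishes when $H^Tv=0$. It therefore has the stated form. Substituting $H=vh^T/\|v\|^2$ proves both continuity and (8).

3. The rows of $P_j(v,X_0)^{1/2}$ lie in $\ker V_j(X_0)^T$. Consequently, all the linear maps $H\mapsto v^THC_{ja}(v)$ belong to the space

$$
\{H\mapsto z^T\dot V_j:\ z\in\ker V_j(X_0)^T\},
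$$

whose dimension is at most $N_j-s_j$.

Choose a basis $v_1,\dots,v_n$ of $\mathbb R^n$ consisting of vectors close to $v_0$. By continuity, for each $i$ the matrices $C_{ja}(v_i)$ span a space of dimension at least $\kappa_j$. The vectors $h_i=H^Tv_i$ form a system of coordinates on $\mathbb R^{n\times r}$. Hence the maps $H\mapsto h_i^TC_{ja}(v_i)$ span a space of dimension at least $n\kappa_j$. □

### 4.3. The possible formats

We can now characterize the representations of both sets.

**THEOREM 4.3** (formats of the dual). *The cone $\mathcal P_{n,r}$ has a representation of format $(N_1,\dots,N_t;\ell)$ if and only if there are nonnegative integers $k_j,q_j$ satisfying (2).*

*Proof.* For sufficiency, discard the indices with $k_jq_j=0$, apply Lemma 3.1, and pad.

For necessity, let $L$ be a representation with certificates. Consider the nonnegative QM functions

$$
f_{v,X}(Z)=\|(Z-X)^Tv\|^2,
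$$

whose coefficients are $(vv^T,-vv^TX,\|X^Tv\|^2)$. Select $u(v,X)$ semialgebraically so that

$$
P_j(v,X)=L_j\big(f_{v,X},u(v,X)\big)\succeq0\quad\text{for all }j.
$$

The linear functional $f\mapsto f(X)$ has minimum zero on $\mathcal P_{n,r}$. Select a certificate $(Q_j(X))$ for it, again semialgebraically. Then (7) holds, and Lemma 4.2 applies. Fix $v=v_0$ from now on.

The coefficients $A$ and $B$ of $f_{v_0,X}$ are affine in $X$. Therefore $(\ddot P_1,\dots,\ddot P_t)$ lies in the image of the $(c,u)$ directions under the linear part of $L$. This is a subspace of dimension at most $\ell+1$ that does not depend on $H$.

Differentiating $P_jV_j=0$ gives

$$
\dot P_jV_j=-P_j\dot V_j,\qquad\ddot P_jV_j+2\dot P_j\dot V_j+P_j\ddot V_j=0.
$$

Multiply the second identity on the left by $V_j^T$ and use the first to obtain

$$
V_j^T\ddot P_jV_j=2\,T_j^TT_j,\qquad\text{where }T_j=P_j^{1/2}\dot V_j.\tag{9}
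$$

Take $H=v_0h^T/\|v_0\|^2$. By (9), the entries of all the matrices $T_j^TT_j$, regarded as quadratic forms in $h$, span a space of dimension at most $\ell+1$.

The rows of $T_j$ are $h^TC_{ja}(v_0)$. Every linear relation among the matrices $C_{ja}(v_0)$ is a relation among these rows for all $h$. So the columns of $T_j$ lie in a fixed subspace of dimension $\kappa_j$. In an orthonormal basis of this subspace, column $b$ has coordinates $D_{jb}^Th$, where $D_{jb}\in\mathbb R^{r\times\kappa_j}$ and $1\le b\le s_j$. The entries of $T_j^TT_j$ are then $h^TD_{jb}D_{jb'}^Th$.

By (8), the matrices $D_{jb}$ satisfy the hypothesis of Lemma 4.1 with $w_j=\kappa_j$. We obtain integers $\chi_j\le s_j$ with

$$
\sum_j\kappa_j\chi_j\ge r,\qquad\sum_j\binom{\chi_j+1}2\le\ell+1.
$$

Since $n\kappa_j+\chi_j\le n\kappa_j+s_j\le N_j$, the choice $k_j=\kappa_j$, $q_j=\chi_j$ satisfies (2). □

For the relaxation, Lemma 4.1 is applied to rows instead of columns.

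**THEOREM 4.4** (formats of the relaxation). *The set $\mathcal M_{n,r}$ has a representation of format $(N_1,\dots,N_t;\ell)$ if and only if there are nonnegative integers $k_j,q_j$ such that*

$$
nk_j+q_j\le N_j\ \ (1\le j\le t),\qquad\sum_jk_jq_j\ge r,\qquad\sum_j\binom{nk_j+1}2\le\ell+\binom{n+1}2.\tag{10}
$$

*Proof.* Sufficiency again follows from Lemma 3.1. Conversely, let $L$ be a representation with certificates. Select $u(X)$ semialgebraically so that

$$
Q_j(X)=L_j\big(XX^T,X,u(X)\big)\succeq0\quad\text{for all }j.
$$

The affine function $\hat f_{v,X}$ is nonnegative on $\mathcal M_{n,r}$ and vanishes at $(XX^T,X)$. Select a semialgebraic certificate $(P_j(v,X))$ for it. Then (7) holds, and Lemma 4.2 applies.

This time $(\ddot Q_1,\dots,\ddot Q_t)$ lies in the image of the $(Y,u)$ directions under the linear part of $L$. That subspace has dimension at most $\ell+\binom{n+1}2$. For $z,z'\in\ker V_j(X_0)^T$, differentiating $Q_j=V_jV_j^T$ gives

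$$
z^T\ddot Q_jz'=2\,z^T\dot V_j\dot V_j^Tz'.\tag{11}
$$

Apply Lemma 4.1 to the matrices $C_{ja}(v_0)$, with $w_j=s_j$; its hypothesis holds by (8). It yields a set $\Lambda$ and integers $\chi_j\le\kappa_j$ with $\sum_j\chi_js_j\ge r$.

Choose a basis $v_1,\dots,v_n$ close to $v_0$, and put $h_i=H^Tv_i$. In (11), take $z$ and $z'$ to be rows of $P_j(v_i,X_0)^{1/2}$ and $P_j(v_{i'},X_0)^{1/2}$. This shows that each quadratic form

$$
H\mapsto h_i^TC_{ja}(v_i)C_{jb}(v_{i'})^Th_{i'}\tag{12}
$$

is a linear functional of $(\ddot Q_1,\dots,\ddot Q_t)$. These forms therefore span a space of dimension at most $\ell+\binom{n+1}2$.

We now bound this dimension from below. If the basis is close enough to $v_0$, the independence statements of Lemma 4.1 persist by continuity. For each $i=i'$, at least $\sum_j\binom{\chi_j+1}2$ of the forms (12) are independent. For each $i<i'$, at least $\sum_j\chi_j^2$ are independent. Different pairs $i\le i'$ involve different monomials in the coordinates $h_1,\dots,h_n$. Hence

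$$
\ell+\binom{n+1}2\ \ge\ \sum_j\left[n\binom{\chi_j+1}2+\binom n2\chi_j^2\right]=\sum_j\binom{n\chi_j+1}2.
$$

Finally, $n\chi_j+s_j\le N_j$ by part 3 of Lemma 4.2. Thus $k_j=\chi_j$, $q_j=s_j$ satisfy (10). □

### 4.4. Consequences

We first compare the formulations of [2] with all others.

**COROLLARY 4.5** (minimal size).

1. *The minimal size of a representation of $\mathcal P_{n,r}$ with at most $\ell$ auxiliary variables is*
$$
\min\left\{n\lceil r/q\rceil+q:\ q\ge1,\ \tbinom{q+1}2\le\ell+1\right\}.
$$
*In particular, it is $nr+1$ for $\ell\le1$.*
2. *The minimal size of a representation of $\mathcal M_{n,r}$ without auxiliary variables is $n+r$.*
3. *With no restriction on auxiliary variables, the minimal size for both sets is*
$$
\nu(n,r)=\min_{k\ge1}\big(nk+\lceil r/k\rceil\big).
$$
*We have $2\sqrt{nr}\le\nu(n,r)<2\sqrt{nr}+n+1$, and $\nu(n,r)=n+r$ if and only if $r\le2n+1$.*
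4. *If $r<2n$, every representation of $\mathcal P_{n,r}$ of size $n+r$ has at least $\binom{r+1}2-1$ auxiliary variables.*

*Proof.* Merging LMIs, we may assume that $t=1$. Parts 1 and 2 and the formula for $\nu$ then follow from Theorems 4.3 and 4.4. The lower estimate on $\nu$ is the arithmetic–geometric mean inequality. The upper one follows by taking $k=\lceil\sqrt{r/n}\,\rceil$.

The choice $k=1$ has size $n+r$. The size for $k=2$ exceeds it by $n-\lfloor r/2\rfloor$, which is negative exactly when $r\ge2n+2$. For $k\ge3$ and $r\le2n+1$, the excess is at least $(k-1)(n-r/k)\ge0$. This completes part 3.

If $r<2n$, all these excesses are positive. Size $n+r$ then forces $k=1$ and $q=r$ in (2), which proves part 4. □

The theorems also determine how far a formulation can be split into small LMIs.

**COROLLARY 4.6** (bounded LMI sizes). *Neither $\mathcal P_{n,r}$ nor $\mathcal M_{n,r}$ can be represented by LMIs of size at most $n$. For $N>n$, the minimal number of LMIs of size at most $N$ needed for either set is*

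$$
\left\lceil\frac{r}{\max_{k\ge1}k(N-nk)}\right\rceil .
$$

*Proof.* Take $\ell$ large and maximize each product $k_jq_j$ in (2) or (10). □

*Remark 4.1.* A second-order cone constraint can be written with LMIs of size two [4], and for $n\ge2$ these force $k_jq_j=0$. Thus, when $n\ge2$ and auxiliary variables are unrestricted, adding any number of second-order cone constraints does not reduce the LMIs that are needed.

*Remark 4.2.* The lower bounds concern exact descriptions of the whole sets $\mathcal P_{n,r}$ and $\mathcal M_{n,r}$. An individual QMP instance with special data, as in [3], may have a smaller formulation.

## 5. An application to curved convex sets

For $d\ge2$, the unit ball of $\mathbb R^d$ is an affine section of $\mathcal P_{1,d-1}$:

$$
\|x\|\le1\iff\big(1+x_d,\ (x_1,\dots,x_{d-1}),\ 1-x_d\big)\in\mathcal P_{1,d-1}.\tag{13}
$$

Our lower bound is local, so the conditions for this cone also apply to other sets with a curved piece of boundary.

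**THEOREM 5.1** (the ball is the cheapest curved set). *Let $S\subseteq\mathbb R^d$, $d\ge2$, be closed and convex with nonempty interior. Suppose that its boundary is $C^2$ near some point and has nonzero Gaussian curvature at that point. If $S$ has a representation of format $(N_1,\dots,N_t;\ell)$, then there are nonnegative integers $k_j,q_j$ with*

$$
k_j+q_j\le N_j\ \ (1\le j\le t),\qquad\sum_jk_jq_j\ge d-1,\qquad\sum_j\binom{q_j+1}2\le\ell+1.\tag{14}
$$

*Conversely, (14) implies that the unit ball has a representation of that format.*

*Proof.* The converse follows from (13) and Theorem 4.3.

Let $L$ be a representation of $S$ with certificates. In suitable affine coordinates $(x,y)\in\mathbb R^{d-1}\times\mathbb R$, the set $S$ is locally the epigraph of a semialgebraic $C^2$ function $\varphi$ with positive definite Hessian. Select $u(x)$ semialgebraically so that

$$
Q_j(x)=L_j\big(x,\varphi(x),u(x)\big)\succeq0\quad\text{for all }j.
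$$

As in the proof of Lemma 4.2, there is a point $x_0$ near which $Q_j=V_jV_j^T$, with $V_j(x)\in\mathbb R^{N_j\times s_j}$ of class $C^2$ and rank $s_j$. Dots now denote derivatives along $x_0+\tau h$.

Let $(P_j)$ be a certificate for the supporting function $y-\varphi(x_0)-\nabla\varphi(x_0)^T(x-x_0)$. Evaluating (4) along the boundary gives

$$
P_jV_j(x_0)=0,\qquad\sum_j\|P_j^{1/2}\dot V_j\|^2=\tfrac12h^T\nabla^2\varphi(x_0)h.\tag{15}
$$

Choose a basis $z_{ja}$, $1\le a\le N_j-s_j$, of $\ker V_j(x_0)^T$, and write $z_{ja}^T\dot V_j=h^TC_{ja}$. The rows of $P_j^{1/2}$ are linear combinations of the $z_{ja}$. By (15), the matrices $C_{ja}$ therefore satisfy the hypothesis of Lemma 4.1, with $r=d-1$ and $w_j=s_j$.

As in (11), we have $z_{ja}^T\ddot Q_jz_{jb}=2h^TC_{ja}C_{jb}^Th$. Only $y$ and $u$ contribute to $(\ddot Q_1,\dots,\ddot Q_t)$, so these quadratic forms span a space of dimension at most $\ell+1$. Lemma 4.1 now gives (14) with $k_j=s_j$ and $q_j=\chi_j\le N_j-s_j$. □

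Every compact convex body with $C^2$ boundary satisfies the curvature hypothesis, at a boundary point farthest from the origin.

**COROLLARY 5.2.** *Let $d\ge2$. The minimal size of a representation of the unit ball of $\mathbb R^d$ with at most $\ell$ auxiliary variables is*

$$
\min\left\{q+\Big\lceil\frac{d-1}q\Big\rceil:\ q\ge1,\ \binom{q+1}2\le\ell+1\right\}.
$$

*It equals $d$ when $\ell=0$, and $\lceil2\sqrt{d-1}\,\rceil$ when $\ell$ is unrestricted. The same numbers are lower bounds for every set satisfying the hypotheses of Theorem 5.1.*

*Proof.* Apply Theorem 5.1 with $t=1$. The largest product $kq$ with $k+q\le N$ is $\lfloor N^2/4\rfloor$, and this is at least $d-1$ exactly when $N\ge2\sqrt{d-1}$. □
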